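# Nash Equilibria of Security Games with Two Attacks and Pairwise Synergies are PPAD^NP-complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Shroff reduced zero-sum and Stackelberg security games with non-additive utilities and a constant number of attacks to an optimization oracle for the defender. They left open the Nash equilibrium of the non-zero-sum game. For the basic defender, who may cover any $k$ targets, the oracle is NP-hard and so solves every problem in PPAD. Hence neither NP-hardness nor PPAD-hardness can rule out a similar reduction.

We show that, for this defender and any fixed number $c\ge2$ of attacks, finding a Nash equilibrium is complete for $\mathrm{PPAD}^{\mathrm{NP}}$. Hardness holds for a small constant additive error. For two attacks it holds even when the players have the same nonnegative pairwise synergies and differ only in their values for single targets. Thus the oracle reduction extends to these equilibria, exactly or as an approximation scheme, if and only if $\mathrm{PPAD}^{\mathrm{NP}}\subseteq\mathrm{FP}^{\mathrm{NP}}$.

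## 1 Introduction

In a security game, a defender spreads limited resources over a set of targets and an attacker chooses which targets to strike [15]. The defender has exponentially many pure strategies, so algorithms usually reach them through an oracle that finds the best allocation for given weights. The usefulness of this approach depends on which equilibria can be found with polynomially many oracle calls.

Wang and Shroff [26] studied games in which the attacker strikes a constant number of targets and the value of a set of targets need not be the sum of their values. They showed that the oracle suffices for zero-sum games and for strong Stackelberg equilibria. The first open problem in their paper is the Nash equilibrium of games that are neither zero-sum nor additive. We determine its complexity for the basic defender, who may cover any $k$ targets.

### 1.1 Motivation

The usual evidence that an equilibrium is hard to find is PPAD-hardness. Here that evidence would say nothing about the oracle. With two attacks the oracle already solves Vertex Cover, so it can find an equilibrium of any explicitly given bimatrix game. A lower bound has to concern a class above NP.

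Our lower bound needs only a mild departure from zero-sum payoffs.

**Example 1.** Two targets $\rho,\lambda$ are each worth 1 to the attacker, and are worth $1$ and $K+1$ to the defender. Destroying both adds $K$ to the attacker's gain and to the defender's loss. Suppose both are attacked.

| Covered targets | Attacker's gain | Defender's loss |
|---|---|---|
| both | $0$ | $0$ |
| $\rho$ only | $1$ | $K+1$ |
| neither | $K+2$ | $2K+2$ |

By mixing these states, the defender can vary the two payoffs separately. This is the only non-zero-sum ingredient in our games with two attacks.

### 1.2 Related Works

For a single attack, Xu [27] showed that computing equilibria is equivalent to computing the defender's best response. For several attacks, additive utilities and homogeneous resources, Korzhyk, Conitzer and Parr [17] find a Nash equilibrium in polynomial time, and Clanin and Bhattacharya [7] describe the structure of the equilibria. Non-additive utilities were treated in [25, 26], where oracle reductions and NP-hardness appear. Recent work on related intrusion detection models proves NP-hardness of best responses and Stackelberg equilibria [20].

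For explicit bimatrix games, finding an equilibrium is PPAD-complete [6], while any constant error can be achieved in quasi-polynomial time [21]. For bounded integer programming games, whose best responses are also NP-hard, Carvalho, Lodi and Pedroso [5] show PPAD-hardness. Total search problems above NP were studied by Kleinberg, Korten, Mitropolsky and Papadimitriou [16].

The closest work in technique is that of Rubinstein [24]. He combined the construction of Hirsch, Papadimitriou and Vavasis [13] with error-correcting codes to obtain hard fixed point problems with constant average error, and he brought probabilistically checkable proofs into PPAD reductions. A recent preprint [22] announces a PCP theorem for PPAD. It concerns circuits without oracle gates, and we do not use it.

### 1.3 Our Results

We address three questions for a defender who may cover any $k$ targets.

- **What is the complexity of the Nash equilibrium?** For every fixed $c\ge2$ it is $\mathrm{PPAD}^{\mathrm{NP}}$-complete, under deterministic many-one reductions (Theorems 4 and 5, Corollary 1).
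- **Does approximation help?** The problem remains complete for a small constant additive error. The hardness proof reads only the defender's marginal coverage probabilities.
- **What can the oracle achieve?** When gains and losses are nonnegative, it yields a profile within a factor 2 of equilibrium. For some constant $\epsilon_0>0$ it cannot yield factor $1+\epsilon_0$ in polynomial time, unless $\mathrm{PPAD}^{\mathrm{NP}}\subseteq\mathrm{FP}^{\mathrm{NP}}$ (Corollary 3).

**Table 1.** Status for a homogeneous defender and fixed $c\ge2$.

| Utilities | Zero-sum | Strong Stackelberg | Nash, non-zero-sum |
|---|---|---|---|
| Additive | polynomial [17] | polynomial [26] | polynomial [17] |
| Non-additive | in $\mathrm{FP}^{\mathrm{NP}}$ [26] | in $\mathrm{FP}^{\mathrm{NP}}$ [26] | **$\mathrm{PPAD}^{\mathrm{NP}}$-complete** |

Section 2 gives the model. Sections 3 and 4 give the upper and lower bounds, and Section 5 draws the consequences. The proofs are in the Appendix.

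## 2 Model and Preliminary

### 2.1 Problem Description

**Strategies.** There are $n$ targets. The attacker chooses $A\subseteq[n]$ with $|A|\le c$, where $c$ is fixed. The defender covers a set $D\in\mathcal D$. The defender is *homogeneous* if $\mathcal D=\{D:|D|\le k\}$, with $k$ part of the input. An uncovered target is called *exposed*.

**Payoffs.** As in [26], the attacker receives $B_a(A\setminus D)+L_a(A\cap D)$ and the defender receives $B_d(A\cap D)+L_d(A\setminus D)$. The four set functions are given as tables of rationals, with $B_a>L_a$ and $B_d>L_d$ on nonempty sets.

**Definition 1** (Synergy game). A synergy game has $c=2$, a homogeneous defender, $L_a=B_d=0$, and
$$B_a(Y)=\sum_{i\in Y}b_i+\sum_{\{i,j\}\subseteq Y}w_{ij},\qquad -L_d(Y)=\sum_{i\in Y}d_i+\sum_{\{i,j\}\subseteq Y}w_{ij},$$
where $b_i,d_i>0$ and $w_{ij}\ge0$.

**Solution concept.** An $\epsilon$-NE is a pair of mixed strategies from which neither player can gain more than $\epsilon$ by deviating. A mixed strategy is written as a list of pure strategies with rational probabilities.

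**Defender oracle.** The defender oracle problem (DOP) of [26] is to optimize a given polynomial of degree at most $c$ over the indicator vectors of $\mathcal D$. In particular, it computes the defender's best responses.

**Definition 2** (End-of-Line). Two circuits $\mathrm{Succ},\mathrm{Pred}$ define a graph on bit strings of a given length. There is an arc $u\to v$ if $u\ne v$, $\mathrm{Succ}(u)=v$ and $\mathrm{Pred}(v)=u$. A vertex with exactly one incident arc is an *end*, and is either a *source* or a *sink*. Given that $0$ is a source, find another end.

In $\mathrm{EoL}^{\mathrm{SAT}}$ the circuits may contain gates that decide satisfiability. The class $\mathrm{PPAD}^{\mathrm{NP}}$ consists of the search problems that reduce to $\mathrm{EoL}^{\mathrm{SAT}}$ in polynomial time. The inclusion $\mathrm{PPAD}^{\mathrm{NP}}\subseteq\mathrm{FP}^{\mathrm{NP}}$ means that $\mathrm{EoL}^{\mathrm{SAT}}$ can be solved in polynomial time with a SAT oracle.

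### 2.2 Preliminaries

We write $t_+=\max(t,0)$. For a vector $z$, $\operatorname{mean}(z)$ is the average of its entries and $\|z\|$ is the average of their absolute values. Besides the ellipsoid method [12], we use three known results.

**Theorem 1** (Brouwer reduces to End-of-Line [10, 23]). Let $f:[0,1]^N\to[0,1]^N$ take rational points to rational points of polynomial size. Given a Lipschitz constant of $f$ and $\mu>0$, both in binary, finding $z$ with $\max_i|f(z)_i-z_i|\le\mu$ reduces in polynomial time to End-of-Line. The reduction uses $f$ only by evaluating it.

**Theorem 2** (Good codes [14]). For some constant $\beta>0$ there are binary codes, for all message lengths, that can be encoded in polynomial time and decoded in polynomial time from a $\beta$ fraction of errors.

**Theorem 3** (Assignment testers [9]; see also [3]). A polynomial-time algorithm turns a satisfiable circuit $C(x,w)$ into a list of constraints, each on $O(1)$ Boolean variables among $x$ and some auxiliary variables. With $X=\{x:\exists w\ C(x,w)=1\}$:

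1. every $x\in X$ extends to an assignment that satisfies all constraints;
2. every assignment violates an $\Omega(\operatorname{dist}(x,X))$ fraction of them, where dist is relative Hamming distance.

Theorem 3 is usually stated without $w$. To obtain this form, apply it to the circuit that reads $w$ and $|w|+1$ copies of $x$, checks that the copies agree, and evaluates $C$. Then identify the copies.

## 3 Reducing Equilibrium Computation to End-of-Line

The upper bound holds for every defender.

**Theorem 4** (Upper bound). For fixed $c$, finding an exact Nash equilibrium reduces in polynomial time to End-of-Line with gates that compute a best response of the defender. For a homogeneous defender, the problem is in $\mathrm{PPAD}^{\mathrm{NP}}$.

The attacker has polynomially many pure strategies, so we look for a fixed point in his simplex. We interpolate the defender's best responses on a fine grid and then round by linear programming, in the manner of [10].

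## 4 Solving the Non-zero-sum Security Game is PPAD^NP-hard

This section establishes the matching lower bound.

**Theorem 5** (Lower bound). There is an integer constant $K$ such that finding a $1$-NE of a synergy game with
$$b_i=1,\qquad d_i\in\{1,K+1\},\qquad w_{ij}\in\{0,K,K^3\}$$
is $\mathrm{PPAD}^{\mathrm{NP}}$-hard. The reduction recovers its answer from the defender's marginal coverage probabilities.

The payoffs are bounded by a constant, so the error remains a positive constant after they are scaled to $[-1,1]$. We make no attempt to optimize $K$.

Constant error causes two difficulties. First, rewarding a long sequence of adaptive oracle answers requires exponentially small incentives, which the players may ignore. Second, by tolerating a small loss elsewhere, the defender can cover any small fraction of the targets. He can therefore disable any small part of a construction. Section 4.1 deals with the first difficulty, and Sections 4.3 and 4.4 deal with the second.

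### 4.1 Reduction to Three Oracle Queries

**Lemma 1** (Few queries). From an instance of $\mathrm{EoL}^{\mathrm{SAT}}$ one can describe, in polynomial time, a graph $\Gamma$ on bit strings with in- and out-degrees at most one and a known source $o$, such that:

1. every arc joins strings with different first bits, and there are no 2-cycles;
2. the in- and out-neighbor of a string, or their absence, can be determined in polynomial time with three SAT queries;
3. every end other than $o$ yields a solution of the instance, without queries.

Vertices store partial lists of oracle answers, which are computed and then erased as in Bennett's reversible simulation [4]. Two queries verify a whole list.

### 4.2 Reduction to a Robust Fixed Point

**Lemma 2** (Robust map). There is an absolute constant $\delta>0$ for which the following holds. Given $\Gamma$, there are a polynomially bounded $N$, a map $\varphi:\mathbb R^N\to[0,2]^N$, and a polynomial-time decoder Dec that uses no oracle, such that:

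1. $\varphi$ is $O(1)$-Lipschitz for $\|\cdot\|$, and $\operatorname{mean}(\varphi(z))=1$ for all $z$;
2. $\varphi$ can be evaluated exactly at rational points in polynomial time with six SAT queries;
3. if $\|\varphi(z)-z\|\le\delta$, then $\mathrm{Dec}(z)$ is an end other than $o$;
4. $\mathrm{Dec}(z)$ is unchanged when the same number is added to all entries of $z$.

This is a variant of Rubinstein's construction [24]. As in [13], points on a line move forward and points around it move backward. We give a short proof, by retracting onto the cone over $\Gamma$, because we need the bound on queries.

### 4.3 Reduction to the Shielding Game

We now make the defender's ability to disable parts of the construction an explicit move.

A *column* is a pair $(r,\ell)$ of rational vectors of length $N$ with $r_i\ge1$ and $2r_i\le\ell_i\le18$. A *column circuit* is a circuit without oracle gates that accepts at least one input, and outputs a column on each accepted input. Let $X$ be the set of these columns.

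**Definition 3** (Shielding game). There are $m$ *blocks*, divided equally among $N$ *rows*. The attacker picks a block. The defender picks $(r,\ell)\in X$ and a set $Z$ of at most $\theta m$ blocks to shield. If the attacked block lies in $Z$, both payoffs are zero. Otherwise, if it lies in row $i$, the attacker gains $r_i$ and the defender loses $\ell_i$.

Fix a distribution $P$ on blocks and a mixed strategy of the defender. Let $g_j$ be the expected gain from attacking block $j$. We call the pair a *weak $\epsilon$-equilibrium* if the defender is within $\epsilon$ of a best response and, for some number $\nu$,
$$\sum_jP_j(\nu-g_j)_+\le\epsilon,\qquad \frac1m\sum_j(g_j-\nu)_+\le\epsilon. \tag{1}$$

**Lemma 3** (Shielding does not destroy hardness). There is an absolute constant $\tau$, with $1/\tau\ge19$ an integer, for which the following holds. Given $\Gamma$, one can construct a column circuit in polynomial time with this property. For $\theta=\tau^2$, any $m$, any weak $\tau^2$-equilibrium, and any $x$ with $\|x-\mathbb E(r-\ell)\|\le\tau$, the string $\mathrm{Dec}(x)$ is an end other than $o$.

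The game is an imitation game, as in [2, 24]. A quadratic scoring rule makes the defender report the attacker's distribution. A small lexicographic reward, as in [19], makes him supply the six oracle answers. We then show that shielding is almost useless, because the attacker gains nothing by concentrating on few blocks.

### 4.4 Reduction to the Synergy Game

**Lemma 4** (Embedding). Fix $\epsilon>0$ and $\theta\le1/2$, with $1/\theta$ a positive integer. For every sufficiently large constant integer $K$, a polynomial-time algorithm turns a column circuit into a number $m$ and a synergy game with the values in Theorem 5. Every $1$-NE of this game induces a weak $\epsilon$-equilibrium of the shielding game. From its marginal coverage probabilities one can compute $x$ with $\|x-\mathbb E(r-\ell)\|\le18\theta+\epsilon$.

The targets are local assignments of a constraint system, as in the FGLSS graph [11]. The budget forces the defender to expose about one target per constraint, and large synergies deter him from exposing inconsistent pairs. Copies of Example 1 turn the exposed column into payoffs. A hide-and-seek argument in the style of [1] makes the attacker treat the copies in a block equally.

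*Proof of Theorem 5.* Apply Lemmas 1–3, and then Lemma 4 with $\theta=\epsilon=\tau^2$. The vector $x$ has error at most $19\tau^2\le\tau$. Hence $\mathrm{Dec}(x)$ is an end other than $o$, and it yields a solution by Lemma 1. ∎

## 5 Consequences and Applications

### 5.1 What the Defender Oracle Can Do

**Corollary 1** (Completeness). Fix $c\ge2$ and consider homogeneous defenders. Finding an exact Nash equilibrium is $\mathrm{PPAD}^{\mathrm{NP}}$-complete. So is finding an $\epsilon_c$-NE when payoffs lie in $[-1,1]$, for some constant $\epsilon_c>0$.

**Corollary 2** (Limit of the oracle reduction). For the same games, the following are equivalent.

1. An exact Nash equilibrium can be found in polynomial time with a DOP oracle.
2. For each fixed $\epsilon>0$ and payoffs in $[-1,1]$, an $\epsilon$-NE can be found in polynomial time with a DOP oracle.
3. $\mathrm{PPAD}^{\mathrm{NP}}\subseteq\mathrm{FP}^{\mathrm{NP}}$.

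So the assumption that statement 3 fails is necessary as well as sufficient for ruling out a reduction. As evidence for that assumption, statement 3 fails relative to an oracle. Appendix C.4 recalls the standard argument.

For nonnegative gains and losses, call a profile a *factor-$\alpha$ equilibrium* if no deviation multiplies the attacker's gain by more than $\alpha$ or divides the defender's loss by more than $\alpha$.

**Corollary 3** (Multiplicative error). For fixed $c$ and nonnegative gains and losses, a factor-2 equilibrium can be found in polynomial time with a DOP oracle. For some constant $\epsilon_0>0$, finding a factor-$(1+\epsilon_0)$ equilibrium of a synergy game is $\mathrm{PPAD}^{\mathrm{NP}}$-complete.

### 5.2 Applications

**Checkpoints and patrols.** The homogeneous defender is the checkpoint placement model of [26]. It is also a special case of their geographically constrained patrolling model, where best responses can be computed with a SAT oracle. With non-additive utilities and fixed $c\ge2$, the Nash equilibrium problem is therefore $\mathrm{PPAD}^{\mathrm{NP}}$-complete in both models.

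**Double-oracle methods.** These methods alternate between computing best responses and solving explicit subgames. A SAT oracle can perform both steps. Unless statement 3 holds, they have no polynomial bound on the number of rounds needed to reach a small constant error.

**Sampling.** Explicit games admit a quasi-polynomial approximation scheme [21]. Such a scheme for synergy games, even one that calls the DOP oracle, would solve $\mathrm{EoL}^{\mathrm{SAT}}$ in quasi-polynomial time with a SAT oracle.

## 6 Conclusions and Future Work

The defender oracle solves zero-sum non-additive games with a constant number of attacks. Adding one additive term to the defender's loss makes the Nash equilibrium $\mathrm{PPAD}^{\mathrm{NP}}$-complete, already for two attacks and constant error. Two questions remain.

- **The best factor.** Assuming $\mathrm{PPAD}^{\mathrm{NP}}\not\subseteq\mathrm{FP}^{\mathrm{NP}}$, the best factor attainable with the oracle lies between $1+\epsilon_0$ and 2. We do not determine it.
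- **Network utilities.** Our reduction chooses the synergies freely. We do not know whether hardness persists for the connectivity-based values that motivate [26].

## References

[1] I. Althöfer. On sparse approximations to randomized strategies and convex combinations. *Linear Algebra Appl.*, 1994.

[2] Y. Babichenko. Query complexity of approximate Nash equilibria. *J. ACM*, 2016.

[3] E. Ben-Sasson, O. Goldreich, P. Harsha, M. Sudan, S. Vadhan. Robust PCPs of proximity, shorter PCPs, and applications to coding. *SIAM J. Comput.*, 2006.

[4] C. Bennett. Logical reversibility of computation. *IBM J. Res. Dev.*, 1973.

[5] M. Carvalho, A. Lodi, J. P. Pedroso. Computing Nash equilibria for integer programming games. arXiv:2012.07082.

[6] X. Chen, X. Deng, S.-H. Teng. Settling the complexity of computing two-player Nash equilibria. *J. ACM*, 2009.

[7] J. Clanin, S. Bhattacharya. Additive security games: structure and optimization. arXiv:2208.02298.

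[8] C. Daskalakis, A. Mehta, C. Papadimitriou. A note on approximate Nash equilibria. *Theoret. Comput. Sci.*, 2009.

[9] I. Dinur. The PCP theorem by gap amplification. *J. ACM*, 2007.

[10] K. Etessami, M. Yannakakis. On the complexity of Nash equilibria and other fixed points. *SIAM J. Comput.*, 2010.

[11] U. Feige, S. Goldwasser, L. Lovász, S. Safra, M. Szegedy. Interactive proofs and the hardness of approximating cliques. *J. ACM*, 1996.

[12] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[13] M. Hirsch, C. Papadimitriou, S. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *J. Complexity*, 1989.

[14] J. Justesen. A class of constructive asymptotically good algebraic codes. *IEEE Trans. Inform. Theory*, 1972.

[15] C. Kiekintveld, M. Jain, J. Tsai, J. Pita, F. Ordóñez, M. Tambe. Computing optimal randomized resource allocations for massive security games. *AAMAS*, 2009.

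[16] R. Kleinberg, O. Korten, D. Mitropolsky, C. Papadimitriou. Total functions in the polynomial hierarchy. *ITCS*, 2021.

[17] D. Korzhyk, V. Conitzer, R. Parr. Security games with multiple attacker resources. *IJCAI*, 2011.

[18] J. Krajíček. *Bounded Arithmetic, Propositional Logic, and Complexity Theory*. Cambridge University Press, 1995.

[19] M. Krentel. The complexity of optimization problems. *J. Comput. System Sci.*, 1988.

[20] X. Lin, Z. Zhang, Z. Zhang, K. S. Chan, G. Xue. Resource-aware intrusion detection in infrastructure networks: a game-theoretic approach. arXiv:2608.06655.

[21] R. Lipton, E. Markakis, A. Mehta. Playing large games using simple strategies. *EC*, 2003.

[22] OpenAI. The PCP-for-PPAD conjecture: a quasilinear reduction. Preprint, github.com/openai/math, 2026.

[23] C. Papadimitriou. On the complexity of the parity argument and other inefficient proofs of existence. *J. Comput. System Sci.*, 1994.

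[24] A. Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. *FOCS*, 2016.

[25] S. Wang, F. Liu, N. Shroff. Non-additive security games. *AAAI*, 2017.

[26] S. Wang, N. Shroff. Security game with non-additive utilities and multiple attacker resources. arXiv:1701.08644.

[27] H. Xu. The mysteries of security games: equilibrium computation becomes combinatorial algorithm design. *EC*, 2016.

# Appendix

## A Results in Section 3

### A.1 Proof of Theorem 4

Let $N$ be the number of pure strategies of the attacker. Scale the payoffs $U_a,U_d$ to integers of absolute value at most $W$. Put $R=(N+2)!\,(2W)^{N+2}$ and $\mu=1/(8NWR)$.

**An approximate equilibrium.** For $z\in[0,1]^N$, draw $t$ uniformly from $[0,1)$ and apply the best response gate to the weight vector with entries $\mu\lfloor z_A/\mu+t\rfloor$. Let $q(z)$ be the distribution of the result. Its support has size at most $N+1$, and it can be computed exactly. The total variation distance between $q(z)$ and $q(z')$ is at most $\sum_A|z_A-z'_A|/\mu$.

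Let $f(z)$ be the Euclidean projection of $(z_A+U_a(A,q(z)))_A$ onto the simplex. It has a Lipschitz constant of polynomial bit length. By Theorem 1, an end of a suitable graph gives $z$ within $\mu$ of $p=f(z)$ in every coordinate. Put $q=q(z)$.

The projection has the form $p_A=(z_A+U_a(A,q)-\nu)_+$ for some $\nu$. Hence $U_a(A,q)\le\nu+\mu$ for all $A$, and $U_a(A,q)\ge\nu-\mu$ when $p_A>0$. Each $D\in\operatorname{supp}q$ is optimal for a weight vector within $2\mu$ of $p$ in every coordinate. It is therefore within $4NW\mu$ of optimal against $p$.

**Rounding.** Consider two linear programs.

- Minimize $\gamma$ over distributions $p'$ on $\operatorname{supp}p$, subject to $U_d(p',D)\ge U_d(p',D')-\gamma$ for all $D\in\operatorname{supp}q$ and $D'\in\mathcal D$.
- Minimize $\gamma$ over distributions $q'$ on $\operatorname{supp}q$, subject to $U_a(A,q')\ge U_a(A',q')-\gamma$ for all $A\in\operatorname{supp}p$ and all $A'$.

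Each optimum lies in $[0,1/(2R)]$ and is attained at a vertex. By Cramer's rule its denominator is at most $R$, so it is zero. Optimal solutions $p',q'$ thus form an exact equilibrium. The second program has polynomial size. The first is solved by the ellipsoid method, with best responses as the separation oracle.

**Removing the gates from the solution map.** Let $H(v)$ be the output of this rounding procedure on the vertex $v$, run with a polynomial clock and padded to fixed length. Set $H(0)=0$. Rename each vertex $v$ as $(v,H(v))$ and make all other strings isolated. Every end other than $0$ now displays an equilibrium.

For a homogeneous defender, SAT gates compute a best response by binary search and prefix search. ∎

## B Lemmas in Section 4

### B.1 Proof of Lemma 1

Let $M(u)$ be an algorithm that determines both neighbors of $u$ in the given instance, padded to make exactly $Q\ge1$ queries. Let $M^+(u)$ run $M$ first on $u$ and then on its out-neighbor, or on $u$ again if there is none. Define $M^-(u)$ in the same way with the in-neighbor.

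The *nodes* are the triples $(u,\pm,h)$ in which $h$ is a prefix of the true answer string of $M^\pm(u)$. The nodes of $u$ form the directed path
$$(u,-,\text{full})\to\cdots\to(u,-,\text{empty})\to(u,+,\text{empty})\to\cdots\to(u,+,\text{full}),$$
along which $h$ first shrinks and then grows, one bit at a time. For $u=0$ we omit the first half, and we put $o=(0,+,\text{empty})$. Join the last node of $u$ to the first node of $v$ if $u\to v$ is an arc, or if $u=v$ is isolated.

Every end other than $o$ belongs to an end $u\ne0$ of the instance, and there are no 2-cycles. Color $(u,+,h)$ by the parity of $|h|$, and $(u,-,h)$ by the opposite parity. Every arc changes the color. Encode nodes by strings of equal length whose first bit is the color, and make all other strings isolated.

To test whether $(u,\pm,h)$ is a node, simulate $M^\pm(u)$ with the answers $h$. One query checks that the formulas answered "yes" are all satisfiable, by taking their conjunction on disjoint variables. A second checks that the disjunction of those answered "no" is unsatisfiable.

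If $|h|<2Q$, a third query gives the next answer, and both neighbors are known. If $|h|=2Q$, then $h$ reveals the neighbors of $u$. The answer string of the node across the joining arc, if there is one, is $h$ with its two halves exchanged. ∎

### B.2 Proof of Lemma 2

Call the first bit of a string its color. Consider nonnegative vectors $a$ indexed by strings. Write $|\cdot|$ for their usual $\ell_1$ norm and $\mathbf 1_v$ for the unit vectors.

Let $\mathcal C_0$ consist of the vectors with at most one nonzero entry of each color. Let $\mathcal C\subseteq\mathcal C_0$ consist of those with $|a|\le1$ that are supported on the endpoints of an arc.

If $a\wedge a'$ denotes the entrywise minimum, then $|a-a'|=|a-a\wedge a'|+|a\wedge a'-a'|$. So a Lipschitz bound on $\mathcal C_0$ or $\mathcal C$ need only be checked for vectors supported on a fixed pair of strings.

**Embedding and reading.** Let $e(v)\in\{\pm1\}^{N/4}$ be the codeword from Theorem 2 of the string $v$ without its first bit. For $a\in\mathcal C$, let $x^\chi=\sum_v a_ve(v)$, summed over strings of color $\chi$, and put
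$$\operatorname{emb}(a)=(1+x^0,\ 1-x^0,\ 1+x^1,\ 1-x^1).$$
This map is 1-Lipschitz. Its values lie in $[0,2]^N$ and have mean 1.

Conversely, split $z\in\mathbb R^N$ into quarters $z^1,\dots,z^4$. Put $x^0=(z^1-z^2)/2$ and $x^1=(z^3-z^4)/2$. For $v$ of color $\chi$, with $x=x^\chi$, define
$$\operatorname{read}(z)_v=\Big(\|x\|-\beta^{-1}\big\|\,x-\|x\|e(v)\,\big\|\Big)_+.$$

A position where the sign of $x$ differs from $e(v)$ gives an entry of $x-\|x\|e(v)$ of absolute value at least $\|x\|$. So if $\operatorname{read}(z)_v>0$, such positions form less than a $\beta$ fraction, and the decoder of Theorem 2 finds $v$. Therefore $\operatorname{read}(z)\in\mathcal C_0$, and it can be computed without an oracle.

Each entry of read is $O(1)$-Lipschitz and at most two are nonzero, so read is $O(1)$-Lipschitz. Also $\operatorname{read}(\operatorname{emb}(a))=a$. Let $\mathrm{Dec}(z)$ be the index of the largest entry of $\operatorname{read}(z)$, with ties broken lexicographically. Property 4 follows.

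**Retraction.** Define $\pi:\mathcal C_0\to\mathcal C$ in three steps.

1. Set the entries of isolated strings to zero.
2. If two positive entries remain and their strings are not adjacent, subtract the smaller entry from both.
3. Divide the result by its norm if that exceeds 1.

Each step is $O(1)$-Lipschitz on a fixed pair, and $\pi$ is the identity on $\mathcal C$.

**Motion.** Regard the norm-one vectors in $\mathcal C$ as the points of $\Gamma$, drawn with arcs of length one. For $\sigma\in[-1,1]$, let $T_\sigma$ move a point forward by signed distance $\sigma$, stopping at ends. On an arc $u\to v$,
$$T_1(a)=a_u\mathbf 1_v+a_v\mathbf 1_{v^+},\qquad T_{-1}(a)=a_u\mathbf 1_{u^-}+a_v\mathbf 1_u.$$
Here $v^+$ is the out-neighbor of $v$, or $v$ itself if it is a sink, and $u^-$ is defined symmetrically.

For $a\in\mathcal C$ put $\alpha=|a|$. Let $\eta$ be $4\alpha-1$ clipped to $[0,1]$, let $\sigma$ be $8\alpha-5$ clipped to $[-1,1]$, and let $\kappa=(1-4(\alpha-a_o))_+$. Define
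$$F(a)=\eta\,T_\sigma(a/\alpha)+(1-\eta)\kappa\,\mathbf 1_o.$$
The first term is zero for $\alpha\le1/4$, so $F$ is $O(1)$-Lipschitz. If both terms are nonzero, then $1/4<\alpha<1/2$ and $a_o>0$, which gives $T_\sigma(a/\alpha)=\mathbf 1_o$. Hence $F$ maps $\mathcal C$ into itself.

*Claim.* If $|F(a)-a|\le0.01$, then some end other than $o$ has an entry of at least $0.2$ in $a$, and all other entries are at most $0.01$.

Let $a$ be supported on the arc $u\to v$.

Suppose $\alpha\ge1/2$. Then $|F(a)|=1$, so $\alpha\ge0.99$ and $F(a)=T_1(a/\alpha)$. Since $F(a)_u=0$, we have $a_u\le0.01$ and $a_v\ge0.98$. If $v$ were not a sink, then $F(a)_v=a_u/\alpha\le0.02$, a contradiction.

Suppose $\alpha<1/2$. Then $\sigma=-1$ and $F(a)_v=0$, so $a_v\le0.01$. If $u=o$, then $F(a)_o\ge\kappa\ge0.96$ while $a_o<1/2$, which is impossible. Thus $u\neq o$ and $a_o=0$. If $\alpha\le1/4$, then $F(a)_o=1-4\alpha\le0.01$. In either case $\alpha\ge0.24$, so $a_u\ge0.2$. If $u$ were not a source, then $F(a)_u=\eta a_v/\alpha\le0.02$, because $\eta\le2\alpha$. This contradiction proves the claim.

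**The map.** Set $\varphi=\operatorname{emb}\circ F\circ\pi\circ\operatorname{read}$. Property 1 holds. An evaluation needs only the neighbors of two strings, which gives property 2.

For property 3, let $\|\varphi(z)-z\|\le\delta$ and $a=\pi(\operatorname{read}(z))$. Applying read gives $|F(a)-\operatorname{read}(z)|=O(\delta)$. Applying $\pi$ then gives $|F(a)-a|=O(\delta)$. Choose $\delta$ so that both are at most $0.01$. The claim applies, and $|\operatorname{read}(z)-a|\le0.02$. So $\mathrm{Dec}(z)$ is the end in the claim. ∎

### B.3 Proof of Lemma 3

The constants in $O(\cdot)$ are absolute. We choose $\tau$ small at the end.

**The columns.** Pad the algorithm for $\varphi$ to make exactly six queries. For $h\in\{0,1\}^6$, let $\varphi_h(y)$ be its output when it is run on $y$ with the answers $h$ and a polynomial clock. If this is not a vector in $[0,2]^N$ of mean 1, replace it by the all-ones vector.

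Call $(y,h)$ *admissible* if $y\in\{0,\tau,2\tau,\dots,3\}^N$, $\operatorname{mean}(y)\le1$, and every query answered "yes" is satisfiable. An ordinary circuit can check this when it is given satisfying assignments. Put $\operatorname{val}(h)=\sum_{t=1}^6 h_t2^{-t}$. The column of $(y,h)$ is
$$r_i=4+\varphi_h(y)_i-y_i,\qquad \ell_i=16-y_i+\tfrac12\operatorname{mean}(y^2)-\tau\operatorname{val}(h),$$
where $y^2$ is the entrywise square. We have $1\le r_i\le6$, $12\le\ell_i\le18$ and $\operatorname{mean}(r)\ge4$.

The true answers are admissible. In any other admissible $h$, the first error is a "no" in place of a "yes". So its value is smaller by at least $1/64$.

Fix a weak $\tau^2$-equilibrium, and regard the defender's strategy as a random triple $(y,h,Z)$. Let $p_i$ be the attack probability of row $i$, and let $p_i^Z\le p_i$ be that of its unshielded blocks. The first inequality in (1) gives, for every set $I$ of rows,
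$$\mathbb E\sum_{i\in I}p_i^Zr_i\ge\nu\,p(I)-\tau^2. \tag{2}$$
For weights $0\le u_i\le1/(\tau N)$ we also have
$$\sum_iu_i\,\mathbb Er_i\le\nu\sum_iu_i+7\tau. \tag{3}$$
To see this, spread $u_i$ evenly over the blocks of row $i$. Each block gets weight at most $1/(\tau m)$. The second inequality in (1) contributes at most $\tau$, and shielding removes at most $6\theta/\tau=6\tau$.

**Step 1: shielding is negligible.** Uniform weights in (3) give $\nu\ge4-7\tau$. Let $H=\{i:p_i>1/(\tau N)\}$, so that $|H|\le\tau N$.

Consider the deviation that keeps $Z$, sets $y_i'=3$ on $H$, rounds $(1-3\tau)y_i$ down to the grid elsewhere, and uses the true answers for $y'$. It is admissible. It increases $\ell_i$ by at most $16\tau$ outside $H$, and by at most $16\tau-(3-y_i)$ on $H$. Therefore
$$\mathbb E\sum_{i\in H}p_i^Z(3-y_i)=O(\tau).$$
Since $r_i\le3+(3-y_i)$, inequality (2) gives $\nu p(H)\le3p(H)+O(\tau)$. Thus $p(H)=O(\tau)$.

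Now apply (2) to the rows outside $H$. Apply (3) with $u_i=p_i$ on those rows and $u_i=0$ on $H$. Subtracting gives $\mathbb E\sum_{i\notin H}(p_i-p_i^Z)r_i=O(\tau)$. As $r_i\ge1$, we conclude that
$$\mathbb E\Big[1-\sum_ip_i^Z\Big]=O(\tau). \tag{4}$$

**Step 2: the answers are true.** Correcting a wrong $h$, with $y$ and $Z$ fixed, saves at least $(\tau/64)\sum_ip_i^Z$. The expected saving is at most $\tau^2$. With (4), this shows that $h$ is wrong with probability $O(\tau)$.

**Step 3: the report is accurate.** Write $Np_i=\hat y_i+t_i$, where $\hat y_i=\min(Np_i,3)$. Put $\operatorname{sc}(y)=\sum_ip_iy_i-\frac12\operatorname{mean}(y^2)$. Expanding gives
$$\operatorname{sc}(\hat y)-\operatorname{sc}(y)=\frac1N\sum_i\Big[\tfrac12(y_i-\hat y_i)^2+t_i(3-y_i)\Big].$$
By (4), the defender's loss is at least $16-\mathbb E\operatorname{sc}(y)-O(\tau)$. Reporting $\hat y$ rounded down, without shielding, is admissible and loses at most $16-\operatorname{sc}(\hat y)+\tau^2/2$. So the displayed quantity has expectation $O(\tau)$. Its terms are nonnegative, and by Cauchy–Schwarz
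$$\mathbb E\|y-\hat y\|=O(\sqrt\tau),\qquad \frac1N\sum_it_i\,\mathbb E(3-y_i)=O(\tau). \tag{5}$$

**Step 4: the report is nearly a fixed point.** Let $z=\varphi(\hat y)$ and $\xi_i=\mathbb Er_i-4$. Step 2, (5) and the Lipschitz bound give
$$\|\mathbb E\varphi_h(y)-z\|=O(\sqrt\tau),\qquad \|\xi-(z-\hat y)\|=O(\sqrt\tau).$$
Inequality (2) gives $\sum_ip_i\mathbb Er_i\ge\nu-\tau^2$. Inequality (3) applies to the probability vector $z/N$. Subtracting yields $\sum_i(z_i/N-p_i)\xi_i\le O(\tau)$. Since $\xi_i\le\mathbb E(3-y_i)$, (5) implies
$$\frac1N\sum_i(z_i-\hat y_i)\xi_i\le\frac1N\sum_it_i\xi_i+O(\tau)\le O(\tau).$$
The left side is at least $\|z-\hat y\|^2-O(\sqrt\tau)$. Hence $\|\varphi(\hat y)-\hat y\|=O(\tau^{1/4})$.

Finally, $\mathbb E(r-\ell)$ differs from $\mathbb E\varphi_h(y)$ by a constant vector. So adding a constant vector to $x$ gives a point $x'$ within $O(\tau^{1/4})$ of $\hat y$. Then $\|\varphi(x')-x'\|=O(\tau^{1/4})$, which is at most $\delta$ for small $\tau$. Properties 3 and 4 of Lemma 2 finish the proof. ∎

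### B.4 Proof of Lemma 4

Choose an integer $T\ge8/\epsilon$. Round $r$ down and $\ell$ up to multiples of $1/T$, and multiply both by $T$. The entries are now integers with
$$r_i\ge1,\qquad 2r_i\le\ell_i\le J:=18T. \tag{6}$$
For these columns we will obtain a weak $O(1/K)$-equilibrium and an estimate with error $J\theta+O(1/K)$. Dividing by $T$ and undoing the rounding adds at most $2/T$ to each error, so this suffices. In this proof, constants in $O(\cdot)$ may depend on $J$ and $\theta$, but not on $K$ or the instance.

**The constraints.** Encode a column with $O(1)$ bits per row, and apply Theorem 3 to the set of encodings. Repeat the resulting list until its length is divisible by $N/\theta$ and by the number of column bits. Append equally many always-true unary constraints, spread evenly over the column bits.

Call the new list $\Psi$ and its length $m$. It retains both properties in Theorem 3, and each column bit occurs in $\Omega(m/N)$ of its constraints.

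Create $m/N$ blocks in each row. Each block has $J$ *slots*, and slot $s$ has two new Boolean variables $\rho_s,\lambda_s$. We use three kinds of constraint.

- *Test constraints:* $K$ copies of $\Psi$.
- *Block constraints:* one for each block. For a block in row $i$, it requires that the bits of row $i$ encode a pair satisfying (6), and that the slots of the block satisfy
$$\rho_s\le\lambda_s,\qquad\sum_s\rho_s=r_i,\qquad\sum_s\lambda_s=\ell_i-r_i. \tag{7}$$
- *Unary constraints:* one always-true constraint on each slot variable.

There are $n_0=(K+2J+1)m$ constraints. A solution of (7) is called an *arrangement*. One exists whenever (6) holds.

**The game.** Each constraint has a *group* of $O(1)$ targets, one for each satisfying assignment of its variables. Two targets *conflict* if they give different values to a variable. In particular, any two targets in one group conflict.

We also write $\rho_s,\lambda_s$ for the targets of the unary groups that assign the value 1, and call $\{\rho_s,\lambda_s\}$ a *slot pair*. Set
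$$k=n-n_0+\theta m.$$
Let $w_{ij}=K^3$ on conflicts, $w_{ij}=K$ on slot pairs, and $w_{ij}=0$ otherwise. Let $b_i=1$ everywhere. Let $d_i=K+1$ on the targets $\lambda_s$, and $d_i=1$ elsewhere.

Remove from the gain and from the loss one unit for each attacked exposed target, and divide by $K$. In this *reduced game* the attacker gains $K^2$ from an exposed conflict, 1 from an exposed slot pair, and nothing otherwise. The defender loses the same amount, plus 1 for each attacked exposed $\lambda_s$.

A $1$-NE $(\mathbf p,\mathbf q)$ of the synergy game is a $(3/K)$-NE of the reduced game, in which we work from now on. Let $U$ be the random exposed set under $\mathbf q$.

**Honest strategies.** Take a column, a set $Z$ of at most $\theta m$ blocks, and an arrangement for each block outside $Z$. Expose the following targets and cover all others:

- in the test groups, the targets of a satisfying assignment of $\Psi$ that extends the column;
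- for a block outside $Z$, the targets in its $2J+1$ groups that match the column and the arrangement;
- for a block in $Z$, the value-0 targets of its unary groups, and nothing in its block group.

This exposes $n_0-|Z|$ targets, so it respects the budget. It exposes no conflict, and it loses at most 2 against every attack.

Consequently the equilibrium loss is at most $2+3/K$. The attacker's gain never exceeds the defender's loss. So the best response value $\nu_0$ against $\mathbf q$ is at most $2+6/K\le4$, and
$$\Pr[\text{a given conflict is exposed}]\le4/K^2. \tag{8}$$

**Step 1: reading a column from $U$.** Call a group *bad* unless exactly one of its targets is exposed. Let $\Xi=\sum_G(|U\cap G|-1)_+$, summed over groups. By (8), $\mathbb E\Xi=O(n_0/K^2)=O(m/K)$. Since $|U|\ge n_0-\theta m$, at most $\theta m+\Xi$ groups have no exposed target. The expected number of bad groups is therefore $O(m)$.

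For each variable of $\Psi$, choose a uniformly random test group containing it, independently of $U$. If that group is not bad, read the variable's value from its exposed target. Otherwise use 0. Call the resulting assignment $\psi$.

A test group $G$ whose constraint is violated by $\psi$ falls into one of three cases.

1. $G$ is bad.
2. The group chosen for one of its variables is bad.
3. $G$ and one of those chosen groups expose a conflict.

The first case occurs $O(m)$ times in expectation. If a variable $v$ lies in $\deg v$ test groups, then
$$\sum_v\deg v\cdot\Pr[\text{the group chosen for }v\text{ is bad}]=O(\mathbb E\,\#\text{bad groups})=O(m), \tag{9}$$
which bounds the second case. By (8), the third occurs $O(m/K)$ times in expectation.

There are $Km$ test groups, so $\psi$ violates an expected $O(1/K)$ fraction of $\Psi$. Let $(r,\ell)$ be a column nearest to the column bits of $\psi$. By Theorem 3, the two differ in $O(N/K)$ rows in expectation. Column bits have degree $\Omega(Km/N)$. So by (9), the expected number of rows with a bit whose chosen group is bad is also $O(N/K)$. Call rows of either kind *exceptional*.

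Call a block *intact* if none of its $2J+1$ groups is bad, their exposed targets do not conflict, and they assign $(r_i,\ell_i)$ to the bits of its row. In an intact block, $U$ displays an arrangement. Let $Z'$ be the set of blocks that are not intact. Each of them has at least one of the following properties.

- One of its groups has no exposed target. There are at most $\theta m+\Xi$ such blocks.
- It lies in an exceptional row. There are $O(m/K)$ such blocks in expectation.
- It exposes a conflict, either internally or with a group chosen for a bit of its row. By (8), there are $O(m/K^2)$ such blocks in expectation.

Hence
$$\mathbb E(|Z'|-\theta m)_+=O(m/K). \tag{10}$$

**Step 2: replacing damage by shielding.** Let $\omega_j$ be the probability that the attack contains some $\rho_s$ or $\lambda_s$ of block $j$. Then $\sum_j\omega_j\le2$. Let $Z$ consist of the $\theta m$ blocks of $Z'$ with the largest $\omega_j$, or all of $Z'$ if it is smaller. Every $j\in Z'\setminus Z$ has $\omega_j\le2/(\theta m)$. By (10),
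$$\mathbb E|Z'\setminus Z|=O(m/K),\qquad\mathbb E\sum_{j\in Z'\setminus Z}\omega_j=O(1/K). \tag{11}$$

Let $U^\circ$ be an honest strategy with column $(r,\ell)$ and shielded set $Z$ that keeps the arrangements of the intact blocks.

The defender's loss against $\mathbf p$ is the conflict term plus one term for each block. The term of block $j$ is at most $2\omega_j$. Let $\Lambda$ be the conflict term plus the terms of the blocks in $Z'$, all under $U$. Then
$$\operatorname{loss}(\mathbf p,U^\circ)\le\operatorname{loss}(\mathbf p,U)-\Lambda+2\sum_{j\in Z'\setminus Z}\omega_j.$$
The defender's equilibrium condition and (11) give $\mathbb E\Lambda=O(1/K)$. They also show that the distribution of $U^\circ$ is within $O(1/K)$ of a best response to $\mathbf p$. Passing from $U$ to $U^\circ$ lowers the attacker's gain by at most $\Lambda$.

By (10), attacking a uniformly random slot pair gains at least $(1-\theta-O(1/K))/J$. So $\nu_0\ge1/(4J)$ for large $K$. Attacks other than slot pairs earn at most $\mathbb E\Lambda$ in total. If they have total probability $\mu$, the attacker's regret is at least $\mu\nu_0-\mathbb E\Lambda$. Thus $\mu=O(1/K)$.

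Let $\bar p$ be $\mathbf p$ conditioned on slot pairs. Gains and losses against honest strategies lie in $[0,2]$. So the distribution of $U^\circ$ is within $O(1/K)$ of the best honest response to $\bar p$, and
$$\mathbb E\operatorname{gain}(\bar p,U^\circ)\ge\nu_0-O(1/K). \tag{12}$$

**Step 3: the weak equilibrium.** Let $P_j$ be the mass of $\bar p$ on block $j$. In the shielding game, let the defender play the random triple $(r,\ell,Z)$, and put $\nu=J\nu_0$.

The gain $g_j$ is the expected number of slot pairs of block $j$ exposed by $U^\circ$. Outside $Z'\setminus Z$, every slot pair exposed by $U^\circ$ is also exposed by $U$. Under $U$, each slot pair is exposed with probability at most $\nu_0$. Hence $g_j\le\nu+J\Pr[j\in Z'\setminus Z]$. Since $P_j\le2\omega_j$ for large $K$, (11) gives
$$\frac1m\sum_j(g_j-\nu)_+=O(1/K),\qquad\sum_jP_j(g_j-\nu)_+=O(1/K). \tag{13}$$

In an unshielded block, an honest strategy concedes the gain $\sum_s\bar p_s\rho_s$ and loses $\sum_s\bar p_s\rho_s+\sum_s\bar p_s\lambda_s$. The *sorted* arrangement places the ones on the least likely slots. It satisfies (7) and minimizes both sums at once. Since $U^\circ$ is nearly optimal, sorting all its arrangements lowers the expected gain by only $O(1/K)$.

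Put $\Delta_j=\sum_s|\bar p_s-P_j/J|$, summed over the slots of block $j$. The sum of the $t$ smallest numbers $\bar p_s-P_j/J$ is convex in $t$. It vanishes at $t=0$ and $t=J$, and its minimum is $-\Delta_j/2$. It is therefore at most $-\Delta_j/(2J)$ for $1\le t\le J-1$. Taking $t=r_i$ and using (12), we obtain
$$\nu-O(1/K)\le\sum_jP_jg_j-\tfrac12\,\mathbb E\sum_{j\notin Z}\Delta_j.$$
Together with (13), this gives
$$\sum_jP_j(\nu-g_j)_+=O(1/K),\qquad\mathbb E\sum_{j\notin Z}\Delta_j=O(1/K). \tag{14}$$
Both inequalities in (1) now hold with error $O(1/K)$.

By the second part of (14), $J$ times the expected loss of $U^\circ$ against $\bar p$ is within $O(1/K)$ of the defender's loss in the shielding game. Any pure strategy of the shielding game can be played honestly with uniformly random arrangements, and then loses exactly $1/J$ times its shielding loss. So the defender is within $O(1/K)$ of a best response in the shielding game.

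**Step 4: the estimate.** Let $-x_i$ be the expected number of exposed targets $\lambda_s$ per block of row $i$. It is determined by the marginal coverage probabilities. An intact block exposes exactly $\ell_i-r_i$ such targets, and any other block differs from this by at most $J$. By (10),
$$\|x-\mathbb E(r-\ell)\|\le J\,\mathbb E|Z'|/m\le J\theta+O(1/K).\qquad∎$$

## C Results in Section 5

### C.1 Proof of Corollary 1

Membership is Theorem 4. For $c=2$, hardness is Theorem 5 after scaling.

For $c>2$, extend the utilities of the synergy game to larger sets by the formulas in Definition 1. Add $c-2$ dummy targets with additive payoffs. Attacking a dummy gains $W$ if it is covered and $W+1/(4c)$ if it is exposed. The defender loses $0$ and $1/(4c)$ in these two cases. Here $W$ is a large constant depending on $c$ and $K$.

An attack that misses a dummy improves by at least $W-O(1)$ if the dummy is added, in place of an original target when necessary. In a $\frac14$-NE such attacks therefore have probability $O(1/W)$.

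Condition on the other attacks, each of which contains at most two original targets. Then delete the dummies from both players' strategies. In the original game, the attacker's regret is at most $\frac14+O(1/W)$ and the defender's is at most $\frac12+O(1/W)$. For large $W$ this is a $1$-NE. All payoffs are bounded by a constant, so scaling gives $\epsilon_c$. ∎

### C.2 Proof of Corollary 2

A SAT oracle solves the homogeneous DOP. Conversely, minimizing $\sum_{\{i,j\}\in E}(1-x_i)(1-x_j)$ subject to $\sum_ix_i\le k$ decides Vertex Cover. The two oracles are therefore polynomially equivalent, and Corollary 1 gives the result. ∎

### C.3 Proof of Corollary 3

The algorithm is in the spirit of [8]. Using the oracle and the ellipsoid method, find a saddle point $(\mathbf p^*,\mathbf q^*)$ of the zero-sum game defined by the defender's losses. Let its value be $\nu$. Let $A$ be the attacker's best response to $\mathbf q^*$ in the original game, and let $\mathbf p$ mix $\mathbf p^*$ and $A$ equally.

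At $(\mathbf p,\mathbf q^*)$ the attacker obtains at least half of his best response gain. The defender loses at most $\nu$, and every strategy loses at least $\nu/2$ against $\mathbf p$. This is a factor-2 equilibrium.

In the games of Theorem 5, gains and losses are at most $C=K^3+2K+2$. A factor-$(1+1/C)$ equilibrium is therefore a $1$-NE, which proves hardness with $\epsilon_0=1/C$. Membership follows from Theorem 4. ∎

### C.4 The Relativized Separation

This is the standard adversary argument for pigeonhole-type principles (see [18]), and we claim no novelty for it.

Let an oracle $O$ encode the adjacency matrix of a graph on $t$-bit strings. Call the graph *legal* if it has no loops, has in- and out-degrees at most one, and has $0$ as a source. Neighbors can be found by prefix search with $\mathrm{NP}^O$ gates, so a legal graph is an instance of the relativized problem.

Consider a polynomial-time algorithm with an $\mathrm{NP}^O$ oracle. Begin by fixing one arc out of $0$. For each query, check whether some legal graph consistent with the fixed entries makes it accept. If so, fix the entries read on one accepting path and answer "yes". Otherwise answer "no". Only polynomially many entries become fixed, and every consistent legal graph produces the same answers.

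Suppose the algorithm outputs $v\ne0$. Keep only the fixed arcs, and give $v$ any missing in-arc or out-arc using vertices that appear in no fixed entry. For large $t$ this is possible. The resulting graph is legal and consistent, and $v$ is not an end. Diagonalizing over all algorithms gives the oracle. ∎
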